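\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{\mathsf{T}}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}

\title{The hidden bias of temporal difference learning\\ and the true cost of rare event prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of least-squares temporal difference (LSTD) learning for rare events has been measured by its relative asymptotic variance. We ask whether this variance gives the number of transitions one must observe. For LSTD it does not. We construct $n$-state Markov chains on which every prediction has relative asymptotic variance $O(n\log n)$, and yet LSTD with $n\log^3 n$ transitions underestimates a committor by a factor $\exp(n^{1/2-o(1)})$. We then find the true cost, up to one logarithm, for every finite chain. Relative accuracy $\varepsilon$ for all non-negative rewards takes $V/\varepsilon^2+H/\varepsilon$ transitions, where $V$ is the largest relative asymptotic variance and $H$ measures the weakest connection between neighboring states. The timescale of the event plays no role. The upper bound is attained by solving the LSTD equations with complex weights on the data, and the lower bound holds even for adaptive sampling. Ordinary LSTD can lose a factor $\sqrt n$, up to logarithms, and never loses more.
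\end{abstract}

\section{Introduction}
A molecule changes shape, or an extreme weather pattern forms, far too seldom for direct simulation to collect many examples. A common remedy is to run many short simulations and combine them through a Bellman equation (see \cite{WD} for a review). Anyone planning such a computation has to decide how many simulations to run.

Cheng and Weare \cite{CW} explained why the answer need not involve the waiting time of the event. They proved a central limit theorem for the least-squares temporal difference (LSTD) estimator, and showed that its relative asymptotic variance is polynomial in the number of states for chains with local transitions. It is customary to read such a variance as a sample size. But the limit theorem fixes the chain and lets the data grow, and the estimator is a very nonlinear function of the data. So we ask: \emph{is the relative asymptotic variance really the amount of data needed to predict a rare event?} For LSTD the answer is no. After a simple modification of the estimator it is yes, apart from a logarithm and one further term that no method can avoid.

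We use the setting of \cite{CW}. Let $X_t$ be a Markov chain on $[n]=\{1,\dots,n\}$ with transition matrix $P$. Let $D$ be a nonempty set of states, and assume that $T=\min\{t\ge0: X_t\notin D\}$ is almost surely finite from every state. For a reward $R\ge0$ we want the value function
\[
u(i)=\E_i\Big[\sum_{t=0}^T R(X_t)\Big]=\sum_j G(i,j)R(j),
\qquad G(i,j)=\E_i\Big[\sum_{t=0}^T\one\{X_t=j\}\Big].
\]
Mean first passage times and committors are special cases. The data are $M$ independent transitions $(x_s,y_s)$, with $x_s$ drawn from a possibly unknown, positive distribution $\mu$ on $D$, and $y_s$ drawn from $P(x_s,\cdot)$.\footnote{This is lag time $\tau=1$. When $R=0$ on $D$, as for the committor, the $\tau$-step estimator is the one-step estimator for the chain $X_{(t\tau)\wedge T}$. Our upper bounds then apply with the parameters of that chain.}

\subsection{Weighted temporal difference learning}
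Given weights $w_1,\dots,w_M$ that sum to one, let $u_w$ solve
\begin{equation}\label{eq:wlstd}
\sum_{s:\,x_s=k}w_s\big[R(k)+u_w(y_s)-u_w(k)\big]=0\ \text{ for }k\in D,
\qquad u_w=R\ \text{ outside }D.
\end{equation}
Equal weights give the LSTD estimator \cite{BB}, which we write as $\tilde u$. The first-order effect of a transition on its relative error at $i$ is
\[
\phi_{i,R}(x,y)=\frac{G(i,x)}{\mu(x)\,u(i)}\big[R(x)+u(y)-u(x)\big].
\]
The asymptotic variance $\sigma_i^2$ found in \cite[Theorem 1]{CW} is $u^2(i)\,\E[\phi_{i,R}^2]$.

The leading bias of $u_w$ is proportional to $\sum_s w_s^2$. Real weights cannot make this sum vanish, but complex weights can. They can cancel many higher power sums too, while staying of order $1/M$.

\begin{lem}\label{lem:weights}
Define $\zeta_1,\dots,\zeta_B\in\mathbb C$ by $\prod_{b=1}^B(1+\zeta_bt)=\sum_{r=0}^Bt^r/r!$. Then
\[
\sum_b\zeta_b=1,\qquad \sum_b\zeta_b^r=0\ \text{ for }2\le r\le B,\qquad |\zeta_b|\le 6/B.
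\]
\end{lem}

These facts are classical (the zeros of the truncated exponential were located by Szeg\H{o} \cite{Sz}). Appendix \ref{app:weights} gives a short proof.

Let $M$ be a multiple of $B$, and split the data into $B$ equal batches. Give each transition in batch $b$ the weight $B\zeta_b/M$ and solve \eqref{eq:wlstd}. Do this for each of the $B$ cyclic shifts of $(\zeta_1,\dots,\zeta_B)$, and let $\hat u$ be the real part of the average of the solutions. We call $\hat u$ the \emph{complex-weighted estimator}. We will take $B$ of order $\log n$, so it costs $O(\log n)$ linear solves with the same sparsity as LSTD. It uses no knowledge of $P$ or $\mu$.

\subsection{Our contributions}
Two numbers govern our results:
\begin{equation}\label{eq:VH}
V=\sup_{i\in D,\ R\ge0}\frac{\sigma_i^2}{u^2(i)},
\qquad
H=\max_{\substack{k\in D,\ \ell\ne k\\ P(k,\ell)>0}}\frac1{\mu(k)\,Q(k,\ell)}.
\end{equation}
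Here $Q(k,\ell)$, the connectivity used in \cite{CW}, is the probability that the stopped chain $X_{t\wedge T}$ started at $k$ visits $\ell$ before returning to $k$. Since $Q(k,\ell)\ge P(k,\ell)$, we have $H=O(n)$ when $\mu$ is uniform and the nonzero transition probabilities are bounded below.

We first show that, for every chain, $\hat u$ has relative error at most $\varepsilon$, for all states and rewards at once, when $M$ is of order $(V/\varepsilon^2+H/\varepsilon)\log n$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}). Both terms are necessary for every chain (Theorem \ref{thm:lower}). We then turn to LSTD. It never needs more than $\sqrt n$ times this much data (Theorem \ref{thm:lstd}). Up to logarithms it can need that much, and with less it can be wrong by a stretched exponential factor (Theorem \ref{thm:example}). Finally, under the rare event assumptions of \cite{CW}, which allow $H$ to be exponentially large, $O(V\log n)+n^{1+o(1)}$ transitions still suffice for $\hat u$ at any fixed accuracy (Theorem \ref{thm:tails}).

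\subsection{Related work}
The closest work is \cite{CW}, whose guarantees are asymptotic. We use its key inequality, restated as Lemma \ref{lem:CW}. A quantity like $Q$ appeared earlier in the deterministic perturbation bounds of \cite{TVW}. Instance-dependent finite-sample bounds for discounted policy evaluation are proved in \cite{PW,KPRWJ,LWCC}. They concern absolute error, and need a number of samples per state at least of the order of the horizon, whose analogue here can be exponential in $n$. We measure optimality by the hardest two-point alternative, as in \cite{KPRWJ}, and expand the error to logarithmic order, as in \cite{LWCC}.

That LSTD is biased is well known \cite{MSST,GO}. A second-order correction is developed in \cite{TYZ}. We are not aware of earlier work comparing this bias with the relative variance as the state space grows. It is a sampling effect, distinct from the coarse-graining bias of Markov state models \cite{AWZ}.

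There are general methods of higher-order bias reduction for smooth functionals \cite{KZ,CK}. Their guarantees need a pilot estimate in a region where the derivatives of the functional are controlled. We work at sample sizes where the plug-in value can be wrong by a stretched exponential factor, and we use no pilot. The idea of cancelling Gaussian noise with imaginary noise is due to Stefanski \cite{St}. The numbers $\zeta_b$ occur in numerical analysis as complex time steps that raise the order of Euler's method \cite{GJM}. Our proofs also borrow Appell polynomials \cite{AT}, the use of high powers to bound the spectral radius of a random matrix \cite{Ge}, and the second moment method for directed polymers \cite{Bo}.

\subsection{Notation}
We write $e_j$ for the $j$th standard basis vector, $\one$ for the vector of ones, and $\phi_{i,j}$ for $\phi_{i,R}$ with $R=e_j$. The pair $(x,y)$ is a generic sample. For a random variable, $\|\cdot\|_{L^2}$ is the root mean square. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. The relation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$. The phrase ``all $i$ and $R$'', like the supremum in \eqref{eq:VH}, refers to $i\in D$ and $R\ge0$ with $u(i)>0$. Note that
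\begin{equation}\label{eq:convex}
\phi_{i,R}=\sum_j\frac{G(i,j)R(j)}{u(i)}\,\phi_{i,j}
\end{equation}
is a convex combination, so $V=\max_{i,j}\E[\phi_{i,j}^2]$.

\section{Matching bounds for the relative error}\label{sec:main}
Our main theorem says that $\hat u$ behaves like an average of independent random variables as soon as $M$ is a large multiple of $(V+H)\log n$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $B\ge12\log n$ and $M\ge C_0(V+H)B$. With probability at least $1-e^{-B}$, the linear systems defining $\hat u$ are nonsingular and, for all $i$ and $R$,
\begin{equation}\label{eq:main}
\left|\frac{\hat u(i)}{u(i)}-1-\frac1M\sum_{s=1}^M\phi_{i,R}(x_s,y_s)\right|\le C_0\frac{(V+H)B}{M}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:main}
Under the same conditions, with probability at least $1-2e^{-B}$, for all $i$ and $R$,
\begin{equation}\label{eq:bern}
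\left|\frac{\hat u(i)}{u(i)}-1\right|\le2\sqrt{\frac{VB}M}+(C_0+2)\frac{(V+H)B}M.
\end{equation}
Moreover, if $\sigma_i>0$, the Kolmogorov distance between the law of $\sqrt M(\hat u(i)-u(i))$ and $\mathcal N(0,\sigma_i^2)$ is at most
\[
(C_0+1)\,\frac{u(i)}{\sigma_i}\,\frac{(V+H)B}{\sqrt M}+e^{-B}.
\]
\end{cor}

Thus the complex weights cost nothing in asymptotic variance. If $H\lesssim V$, the normal approximation for the hardest prediction is already valid when $M\gg V\log^2n$. Nothing is assumed about reversibility, mixing or the size of $T$.

The next theorem shows that neither $V$ nor $H$ can be removed. It allows each $x_s$ to be chosen in the light of the earlier data. It therefore covers methods such as splitting and weighted ensemble, which restart the dynamics from selected states.

\begin{thm}\label{thm:lower}
Fix $P$, $\mu$ and $M$. There are a chain $P'$ with the same possible transitions between distinct states, a state $i\in D$, and a reward $R\ge0$ with the following property. Consider any method that observes $M$ transitions, of which $M\mu(k)$ start at $k$ on average under $P$. Then, under at least one of $P$ and $P'$, its estimate of the value at $i$ has relative error greater than
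\[
\frac1{40}\min\Big\{1,\ \sqrt{\frac VM}+\frac HM\Big\}
\]
with probability at least $1/4$.
\end{thm}

Even a method that is told that the chain is either $P$ or $P'$ therefore needs $M\gtrsim V/\varepsilon^2+H/\varepsilon$ to achieve accuracy $\varepsilon<1/40$. The complex-weighted estimator matches this benchmark at every $P$, to within a factor of order $\log n$.

We briefly explain why a first-order quantity controls the whole error. In the perturbation series for $u_w$, a term of order $m$ is a product of $m$ factors. Each factor but the last is essentially the influence of one sample on the expected number of visits to the starting state of the next sample. That number is itself a value function, so $V$ controls the mean square of every factor. The difficulty comes from samples that appear more than once in a product. With equal weights these terms have a nonzero mean, which accumulates. With the weights of Lemma \ref{lem:weights} the means cancel through order $B$, and the rest of the series is negligible. The proofs are in Appendix \ref{app:main}.

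\section{The bias of LSTD}\label{sec:example}
The same expansion limits what is lost by using equal weights.

\begin{thm}\label{thm:lstd}
Theorem \ref{thm:main} and Corollary \ref{cor:main} hold for the LSTD estimator $\tilde u$ if each occurrence of $V+H$ is replaced by $\sqrt n\,(V+H)$.
\end{thm}

We now show that the factor $\sqrt n$ is really there. The example is a long channel that can be crossed by many different routes.

\medskip\noindent\textbf{The chain.}
Let $L=2^r$. There are $L$ layers, $t=0,\dots,L-1$. Layer $t$ has one \emph{cell} for each binary word of length $\min\{t,r\}$. A cell has two successors in the next layer, found by appending a bit to its word and keeping at most the last $r$ bits. Each cell consists of a front state and a back state, and these states make up $D$. Outside $D$ there are a failure state $\dagger$ and a target state $\star$. Thus $n=2L(L-r+1)\sim2L^2$. The transitions are as follows.
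\begin{itemize}
\item A front state moves to its own back state with probability $1/2$, and to the front state of each successor with probability $1/4$.
\item A back state moves to its own front state or to $\dagger$, with probability $1/2$ each.
\item In the last layer, the two forward moves lead instead to $\star$ and to the front state $o$ of layer $0$.
\end{itemize}
We take $\mu$ uniform on $D$, and estimate the committor $u(o)=\prob_o[X_T=\star]$. A cell is crossed with probability $2/3$, so $u(o)\sim\frac12(2/3)^L$.

\begin{thm}\label{thm:example}
For these chains, $H\le4n$ and $V\lesssim n\log n$. If $n\to\infty$ with $M/(n\log n)\to\infty$ and $M/n^2\to0$, then the LSTD estimate of the committor satisfies
\[
\frac{M}{n^{3/2}}\,\log\frac{\tilde u(o)}{u(o)}\longrightarrow-\frac1{9\sqrt2}\qquad\text{in probability.}
\]
\end{thm}

Take $M\sim n\log^3n$. The asymptotic variance predicts a relative error tending to zero, and by Corollary \ref{cor:main} the error of $\hat u$ does tend to zero. On the same data, LSTD is too small by a factor $\exp(n^{1/2-o(1)})$. Within the range of the theorem, LSTD is consistent only when $M\gg n^{3/2}$. Its error is an unbounded number of asymptotic standard deviations as long as $M\ll n^2/\log n$.

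\medskip\noindent\textbf{Why the variance misses the error.}
With $N$ samples per state, the estimated crossing probability of a cell has relative noise of order $N^{-1/2}$ and a relative bias of about $-1/(9N)$. Successful paths spread over the $L$ cells of a layer, which averages out the noise. The bias has the same sign in every cell, and every successful path collects it $L$ times. Appendix \ref{app:example} makes this precise.

\section{Rare event assumptions and long jumps}\label{sec:tails}
The polynomial variance bound of \cite{CW} holds under the following assumptions, in which the positive constants $\alpha,c,\beta,C$ do not depend on $n$.

\begin{asmp}\label{a1}
$\mu(k)\ge\alpha/n$ for all $k\in D$.
\end{asmp}
\begin{asmp}\label{a2}
The stopped chain can go from any $k\in D$ to any $\ell\in[n]$ by transitions of probability at least $c$. We write $\dist(k,\ell)$ for the least number of such transitions needed.
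\end{asmp}
\begin{asmp}\label{a3}
$P(k,\ell)\le Ce^{-\beta\dist(k,\ell)^2}$ for all $k\in D$ and $\ell\ne k$.
\end{asmp}

The chains of Section \ref{sec:example} satisfy them with $\alpha=\beta=1$, $c=1/4$ and $C=e$, so these assumptions do not prevent the failure of LSTD. They also allow extremely unlikely long jumps, which can make $H$ exponentially large. Such jumps do little harm to $\hat u$.

\begin{thm}\label{thm:tails}
Under Assumptions \ref{a1}--\ref{a3} there is a constant $C_1$, depending only on $\alpha,c,\beta,C$, for which the following holds. Put $\bar H=ne^{C_1\sqrt{\log M}}$, and let $B\ge12\log n$ and $M\ge C_1(V+\bar H)B$. With probability at least $1-2e^{-B}-M^{-2}$, for all $i$ and $R$,
\[
\left|\frac{\hat u(i)}{u(i)}-1\right|\le C_1\left(\sqrt{\frac{(V+n)B}M}+\frac{\bar HB}M\right).
\]
\end{thm}

Here $V=O(n^3)$ by \cite[Theorem 2]{CW}, so we may take $\log M=O(\log n)$. Any fixed accuracy is then reached with $O(V\log n)+n^{1+o(1)}$ transitions. There is no conflict with Theorem \ref{thm:lower}, whose alternative $P'$ need not satisfy Assumption \ref{a3}. The proof is in Appendix \ref{app:main}.

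\section{Conclusions and future work}
Up to a logarithm, the cost of predicting all value functions of a finite Markov chain to relative accuracy is set by the relative asymptotic variance and the connectivity $Q$. LSTD does not always achieve this cost, because its bias accumulates along transition paths even when its noise averages out. Complex weights remove the bias and keep the variance.

Several questions remain. Our lower bound concerns the hardest state and reward, and a single given prediction may be cheaper. Our constants are large, we assume exact arithmetic, and we have not tested $\hat u$ numerically. It would also be useful to treat correlated trajectories, and rewards inside $D$ at lag times greater than one.

\appendix
\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}
\begin{proof}
Taking logarithms in the definition gives
\[
\sum_{r\ge1}\frac{(-1)^{r-1}t^r}r\sum_b\zeta_b^r=t+O(t^{B+1}),
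\]
which yields the power sums. If $|t|\le B/6$ and $r>B$, then $|t|^r/r!\le(e|t|/r)^r\le2^{-r}$. On this disc the truncated exponential therefore differs from $e^t$ by at most $2^{-B}<e^{-B/6}\le|e^t|$. So its zeros $-1/\zeta_b$ lie outside the disc.
\end{proof}

\section{Properties of the Markov chain of Section \ref{sec:example}}\label{app:example}
\begin{proof}[Proof of the bounds on $H$ and $V$ in Theorem \ref{thm:example}]
Every possible transition has probability at least $1/4$, so $H\le4n$. For $X_0=k\in D$ we have $\E_kG(X_1,j)\le G(k,j)$, and hence $G(X_1,j)\le4G(k,j)$. The variance of $G(X_1,j)$ is thus at most $4G(k,j)^2$, and
\[
\E[\phi_{i,j}^2]\le4n\sum_{k\in D}\gamma(k)^2,\qquad \gamma(k)=\frac{G(i,k)G(k,j)}{G(i,j)}.
\]
Draw a finite path from $i$ to $j$, staying in $D$ before its last state, with probability proportional to the product of its transition probabilities. Then $\gamma(k)$ is its expected number of visits to $k$. By splitting at the first visit, this equals $G(k,k)$ times the probability that the path visits $k$. The chain escapes within two steps with probability at least $1/4$ from every state, so $G(k,k)\le8$.

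Drop the last state of the path if it is outside $D$. Cut what remains into \emph{laps} by deleting the transitions from the last layer to $o$. The expected number of laps is at most $1+\gamma(o)\le9$. Condition on the number of laps and on their endpoints. Each lap is then a random path of the same kind for the chain with those transitions removed. In particular, its expected number of visits to a state is at most $8$ times the probability that it visits the cell of that state.

All cells are alike, so the sequence of cells in a lap is uniform among the sequences with the given ends. If the lap advances $\Delta$ layers, its end prescribes only the last $\min\{\Delta,r\}$ appended bits. For $r\le s\le\Delta-r$, the cell reached after $s$ advances is therefore uniform among $L$ cells. The lap meets at most $2r$ other layers. So its vector of expected visits has squared Euclidean norm at most $2\cdot8^2(2r+L\cdot L^{-1})$. The triangle inequality now gives $\sum_k\gamma(k)^2\le9^2\cdot128\,(2r+1)$, and so $V\lesssim n\log n$.
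\end{proof}

\begin{proof}[Proof of the limit in Theorem \ref{thm:example}]
Let $N=M/|D|$, so that $N/\log n\to\infty$ and $N=o(L^2)$. By Chernoff's bound, with probability tending to one every state has $(1+o(1))N$ samples, uniformly over states. Condition on such counts. The rows of the empirical transition matrix are then independent. With probability tending to one every possible transition is observed, and $\tilde u$ is the committor of the empirical chain.

\emph{One cell.} In a cell $g$, let $p$ be the empirical frequency of forward moves from the front state, and $q$ that of moves to $\dagger$ from the back state. The empirical chain crosses the cell with probability $f(p,q)=p/(p+q-pq)$, where $f(0,0)=0$. This function is bounded on $[0,1]^2$ and smooth near $(\frac12,\frac12)$. At that point
\[
f=\tfrac23,\qquad f_{pp}=-\tfrac{32}{27},\qquad f_{qq}=\tfrac{16}{27}.
\]
The variables $p$ and $q$ are independent. They have mean $\frac12$, variance $(1+o(1))/(4N)$, and third absolute central moment $O(N^{-3/2})$. Taylor's theorem gives $\E f(p,q)=\frac23-(2+o(1))/(27N)$.

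For $e\in\{0,1\}$, let $\xi_{g,e}$ be three times the empirical probability of crossing $g$ by forward move $e$. It too is a bounded function of the frequencies, smooth near their means, so it has variance $O(1/N)$. By the symmetry of the two moves, uniformly in $g$,
\begin{equation}\label{eq:cell}
m_g:=\E\,\xi_{g,e}=1-\frac{1+o(1)}{9N}.
\end{equation}

\emph{The whole channel.} Let $\theta=\frac12(2/3)^L$. Let $\tilde\theta_\star$ and $\tilde\theta_o$ be the probabilities that the empirical chain, started at $o$, completes its first lap by moving to $\star$ and to $o$ respectively. Then
\[
u(o)=\frac{\theta}{1-\theta},\qquad
\tilde u(o)=\frac{\tilde\theta_\star}{1-\tilde\theta_o},\qquad
\tilde\theta_\star=\theta\,\Big\langle\prod_{t=0}^{L-1}\xi_{g_t,e_t}\Big\rangle .
\]
The brackets average over independent fair bits $e_0,\dots,e_{L-2}$, which determine the cells $g_t$, and $e_{L-1}$ is the move to $\star$. The same formula with the other last move shows that $\E\tilde\theta_o\le\theta$ for large $n$. By \eqref{eq:cell},
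\[
\tilde\theta_\star=\theta\,e^{-(1+o(1))L/(9N)}Z,\qquad Z=\Big\langle\prod_t\frac{\xi_{g_t,e_t}}{m_{g_t}}\Big\rangle .
\]
Different cells are independent. Hence $\E Z=1$ and $\E Z^2\le\langle(1+\eta)^K\rangle$, where $\eta=O(1/N)$ and $K$ counts the cells shared by two independent routes. Two routes that meet in one layer meet again $s$ layers later with probability $2^{-\min\{s,r\}}$. These probabilities sum to at most $2$ over $1\le s\le L$. Expanding $(1+\eta)^K$ over sets of meeting layers gives
\[
\E Z^2\le(1+\eta)\sum_{h\ge0}(2\eta)^h=1+O(1/N).
\]
It follows that
\[
\log\frac{\tilde u(o)}{u(o)}=-(1+o(1))\frac L{9N}+O_{\prob}(N^{-1/2}+\theta).
\]
Since $N=o(L^2)$, we have $N^{-1/2}+\theta=o(L/N)$. Finally, $L/N\sim n^{3/2}/(\sqrt2M)$.
\end{proof}

\section{Proofs of the main results}\label{app:main}
To lighten notation we assume that $G(i,j)>0$ for all $i\in D$ and $j\in[n]$. In general, once $i$ is fixed, one restricts all vectors and matrices to the states $j$ with $G(i,j)>0$, and lets samples that start elsewhere contribute zero. The equations \eqref{eq:wlstd} at these states form a closed subsystem, and the whole system is nonsingular if every such subsystem is.

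We begin with the case $\tau=1$ of \cite[Lemma 2]{CW}, and include a short proof.

\begin{lem}[Cheng and Weare]\label{lem:CW}
For $i,k\in D$, $j\in[n]$, and $\ell\ne k$ with $Q(k,\ell)>0$,
\[
G(i,k)\,|G(\ell,j)-G(k,j)|\le G(i,j)/Q(k,\ell).
\]
\end{lem}
\begin{proof}
Write $Q=Q(k,\ell)$, and let $p=1/G(k,k)$ be the probability of escaping from $k$ without returning. Let $h$ be the probability that the stopped chain visits $\ell$ from $k$, and $h'$ the probability that it visits $k$ from $\ell$. Considering excursions from $k$ gives $h\ge Q/(Q+p)$ and $p\ge Q(1-h')$. Also $h'G(k,j)\le G(\ell,j)\le G(k,j)/h$. Hence $|G(\ell,j)-G(k,j)|\le pG(k,j)/Q$. Finally, $pG(i,k)$ is the probability of visiting $k$ from $i$, so $pG(i,k)G(k,j)\le G(i,j)$.
\end{proof}

\medskip\noindent\textbf{The error as a resolvent.}
Fix $i\in D$. For a sample $(x,y)$ define
\[
z(j)=\frac{G(i,x)}{\mu(x)G(i,j)}\big(G(y,j)-G(x,j)\big),
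\qquad\text{so that}\qquad
\phi_{i,j}=z(j)+\frac{\one\{x=j\}}{\mu(x)}.
\]
Lemma \ref{lem:CW} gives $|z(j)|\le H$. Since $z(x)\le0$ and $1/\mu(x)\le H$, we also have $|\phi_{i,j}|\le H$. The Bellman equation gives $\E[\phi_{i,j}\mid x]=0$, and therefore
\begin{equation}\label{eq:zphi}
\E[z(j)^2]=\E[\phi_{i,j}^2]+1/\mu(j)\ \text{ for }j\in D,\qquad z(j)=\phi_{i,j}\ \text{ for }j\notin D.
\end{equation}
So all the $z(j)$ and $\phi_{i,j}$ have $L^2$ norm at most
\[
v=\min\{H,\sqrt{V+H}\}.
\]
Because $H\ge1$, we have $v\le H\le v^2$.

Let $z_s\in\mathbb R^D$ be the vector $(z(j))_{j\in D}$ for sample $s$, and put
\[
A=I+\sum_sw_s\,e_{x_s}z_s^\tr,\qquad f_R=\sum_sw_s\,e_{x_s}\phi_{i,R}(x_s,y_s).
\]
Both have mean zero, because $\E[e_xz^\tr]=-I$ and $\E[\phi_{i,R}\mid x]=0$. The $D\times D$ block of $G$ is invertible. So we can write $u_w-u=u(i)\sum_{j\in D}G(\cdot,j)\,\omega(j)/G(i,j)$ for a unique $\omega\in\mathbb C^D$. Multiplying equation $k$ of \eqref{eq:wlstd} by $G(i,k)/(\mu(k)u(i))$ turns the system into $(I-A)\omega=f_R$. Thus \eqref{eq:wlstd} is nonsingular exactly when $I-A$ is, and then
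\begin{equation}\label{eq:resolvent}
\frac{u_w(i)}{u(i)}-1=\one^\tr(I-A)^{-1}f_R .
\end{equation}

The norm of $A$ need not be small, so we estimate its powers. Let $\chi$ be one of the at most $2n$ functions $z(j)$, $j\in D$, and $\phi_{i,j}$, $j\in[n]$. Write $\chi_s$ for its value at sample $s$, and set
\[
Y_s=(e_{x_s}z_s^\tr,\ e_{x_s}\chi_s),\qquad W=\sum_sw_s(Y_s-\E Y_s)=(A,g).
\]
Here $g=Ae_j$ or $g=f_{e_j}$, according to the choice of $\chi$. Let $a$ be $\one$ or a standard basis vector. For integers $m,q\ge1$ and $d=mq$, define the $d$-linear form
\[
F\big((A_1,g_1),\dots,(A_d,g_d)\big)=\prod_{p=0}^{q-1}a^\tr A_{pm+1}\cdots A_{pm+m-1}\,g_{pm+m}.
\]
Then $F(W,\dots,W)=(a^\tr A^{m-1}g)^q$. We extend the $Y_s$ to an infinite independent sequence.

The next lemma is the step at which the first-order variance controls all orders.

\begin{lem}\label{lem:last}
Suppose that $s_1,\dots,s_d$ take $b$ distinct values, with multiplicities $r_1,\dots,r_b$. Then
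\begin{align}
\|F(Y_{s_1},\dots,Y_{s_d})\|_{L^2}&\le v^bH^{d-b},\label{eq:L2}\\
\E|F(Y_{s_1},\dots,Y_{s_d})|&\le\lambda(r_1)\cdots\lambda(r_b),\label{eq:L1}
\end{align}
where $\lambda(1)=v$, and $\lambda(r)=\sqrt n\,v^2H^{r-2}$ for $r\ge2$.
\end{lem}
\begin{proof}
Multiplying out the rank-one matrices gives $|F|\le\prod_{t=1}^d|\xi_t|$. Here $\xi_t=\chi_{s_t}$ if $m$ divides $t$, and $\xi_t=z_{s_t}(x_{s_{t+1}})$ otherwise. Let $t_1<\dots<t_b$ be the positions at which the distinct samples occur for the last time, and put $\Pi=\xi_{t_1}\cdots\xi_{t_b}$.

Sample $s_{t_1}$ does not occur after position $t_1$, so it enters none of $\xi_{t_2},\dots,\xi_{t_b}$. Given all the other samples, $\xi_{t_1}$ is either $\chi_{s_{t_1}}$ or a fixed coordinate of $z_{s_{t_1}}$. Its conditional second moment is thus at most $v^2$. Integrating out $s_{t_1},s_{t_2},\dots$ in this order gives $\|\Pi\|_{L^2}\le v^b$. Bounding the other $d-b$ factors by $H$ proves \eqref{eq:L2}.

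For \eqref{eq:L1}, take each repeated sample $s$ and bound one of its factors outside $\Pi$ by $\max\{|\chi_s|,\max_{j\in D}|z_s(j)|\}$. These maxima are independent, and each has second moment at most $nv^2$. Bound the remaining factors outside $\Pi$ by $H$, and apply the Cauchy--Schwarz inequality to $\Pi$ and the product of the maxima.
\end{proof}

\begin{lem}\label{lem:wick}
If $|w_s|\le6/M$ and $\sum_sw_s^r=0$ for $2\le r\le d$, then
\[
\|F(W,\dots,W)\|_{L^2}\le12^d\Big(v\sqrt{d/M}+Hd/M\Big)^d .
\]
\end{lem}
\begin{proof}
Regard $F$ as a linear functional on tensors with slots $1,\dots,d$. Let $Y$ be a copy of $Y_1$, and for $I\subseteq[d]$ let $Y^I$ be the tensor product with $Y$ in each slot of $I$. For nonempty $I$ define the Appell polynomial
\[
\psi_I(Y_s)=\sum(-1)^h\,Y_s^{J_0}\otimes\E[Y^{J_1}]\otimes\dots\otimes\E[Y^{J_h}].
\]
The sum is over $h\ge0$ and ordered partitions $(J_0,\dots,J_h)$ of $I$ in which only $J_0$ may be empty. It has at most $2^{|I|}|I|!$ terms. We claim that $\E\psi_I(Y_s)=0$ and
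\begin{equation}\label{eq:wick}
W^{[d]}=\sum_{\{I_1,\dots,I_b\}}\ \sum_{s_1,\dots,s_b\text{ distinct}}\ \bigotimes_{p=1}^bw_{s_p}^{|I_p|}\psi_{I_p}(Y_{s_p}),
\end{equation}
where the first sum is over partitions of $[d]$.

It suffices to check this with a coordinate $k_p$ fixed in each slot $p$. Take commuting variables $t_1,\dots,t_d$ with $t_p^2=0$. Write $t^I=\prod_{p\in I}t_p$ and $Y(t)=\sum_pt_pY(k_p)$. All power series in these variables are finite sums. Expanding the denominator as a geometric series gives
\begin{equation}\label{eq:gen}
\frac{e^{wY_s(t)}}{\E e^{wY(t)}}=1+\sum_{I\ne\emptyset}w^{|I|}t^I\psi_I(Y_s).
\end{equation}
Taking expectations shows that $\E\psi_I(Y_s)=0$. Next,
\[
\log\E e^{wY(t)}=w\,\E Y(t)+\sum_{r=2}^dw^r\kappa_r(t),
\]
with $\kappa_r$ independent of $w$. Since the power sums of the weights vanish, $\prod_s\E e^{w_sY(t)}=e^{\sum_sw_s\E Y(t)}$. Hence $e^{W(t)}$ is the product over $s$ of \eqref{eq:gen} with $w=w_s$. Comparing coefficients of $t_1\cdots t_d$ gives \eqref{eq:wick}.

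Now fix a partition with $b$ blocks, and distinct $s_1,\dots,s_b$. Expand $F(\bigotimes_p\psi_{I_p}(Y_{s_p}))$, and represent each expectation $\E[Y^J]$ by its own fresh copy of $Y$. Up to sign, each term is a conditional expectation of $F$ at a tuple with at least $b$ distinct samples. Jensen's inequality, \eqref{eq:L2} and $v\le H$ give
\[
\Big\|F\Big(\bigotimes_p\psi_{I_p}(Y_{s_p})\Big)\Big\|_{L^2}\le2^dv^bH^{d-b}\prod_p|I_p|!\,.
\]
This variable has mean zero in each of its $b$ samples separately. Terms with different sets $\{s_1,\dots,s_b\}$ are therefore orthogonal. Each set occurs $b!$ times. So the weighted sum over $s_1,\dots,s_b$ multiplies the last bound by at most
\[
(6/M)^d\,b!\binom Mb^{1/2}\le(6/M)^d(dM)^{b/2}.
\]
The sum of $\prod_p|I_p|!$ over partitions with $b$ blocks is $\frac{d!}{b!}\binom{d-1}{b-1}\le\binom dbd^{d-b}$. Altogether,
\[
\|F(W,\dots,W)\|_{L^2}\le\Big(\frac{12}M\Big)^d\sum_{b=1}^d\binom db\big(v\sqrt{dM}\big)^b(Hd)^{d-b},
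\]
and the binomial theorem finishes the proof.
\end{proof}

\begin{lem}\label{lem:equal}
If $w_s=1/M$ for all $s$, and $\sqrt n\,v^2d\le M$, then
\[
|\E F(W,\dots,W)|\le\big(16\sqrt n\,v^2d/M\big)^{d/2}.
\]
\end{lem}
\begin{proof}
Expand $F(W,\dots,W)$ over tuples $(s_1,\dots,s_d)$. A tuple in which some sample occurs exactly once has mean zero. So consider a tuple with $b\le d/2$ distinct samples, all repeated. Represent the centering in each slot by a fresh copy of $Y$. This gives $2^d$ terms to which \eqref{eq:L1} applies.

Since $v\le H$, we have $\lambda(r-h)v^h\le\lambda(r)$ for $0\le h\le r$, where $\lambda(0)=1$. So replacing samples by fresh copies does not increase the bound in \eqref{eq:L1}. Each of the $2^d$ terms thus has mean at most $(\sqrt n\,v^2)^bH^{d-2b}$ in absolute value. There are at most $\binom dbd^{d-b}M^b$ such tuples, so
\[
|\E F(W,\dots,W)|\le2^d\sum_{b\le d/2}\binom db\Big(\frac{\sqrt n\,v^2d}M\Big)^b\Big(\frac{Hd}M\Big)^{d-2b}.
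\]
The result follows from $Hd/M\le\sqrt n\,v^2d/M\le(\sqrt n\,v^2d/M)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Corollary \ref{cor:main} and Theorem \ref{thm:lstd}]
Let $\Lambda=V+H$ for the complex weights, and $\Lambda=\sqrt n(V+H)$ for equal weights. Put
\[
\eta=24\sqrt{\Lambda B/M},\qquad\rho=e^2\eta,\qquad C_0=(48e^2)^2.
\]
The hypothesis $M\ge C_0\Lambda B$ says that $\rho\le1/2$. For $1\le m\le B$ take $q=\lfloor B/m\rfloor$, so that $B/2\le mq\le B$. Then
\[
\E\,|a^\tr A^{m-1}g|^{2q}\le\eta^{2mq}.
\]
For the complex weights, this follows from Lemmas \ref{lem:weights} and \ref{lem:wick}, since $HB/M\le v^2B/M\le v\sqrt{B/M}$. For equal weights, it is Lemma \ref{lem:equal} with $2q$ in place of $q$. By Markov's inequality,
\begin{equation}\label{eq:powers}
|a^\tr A^{m-1}g|\le\rho^m
\end{equation}
except with probability $e^{-4mq}\le e^{-2B}$. There are at most $2n^3B^2$ choices of $i$, $a$, $\chi$, $m$ and the cyclic shift. Since $n\ge2$ and $B\ge12\log n$, this number is at most $e^B$. So \eqref{eq:powers} holds for all choices with probability at least $1-e^{-B}$.

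We work on this event. By \eqref{eq:convex}, the bound \eqref{eq:powers} also holds for $g=f_R$ and every $R\ge0$. With $g=Ae_j$ and $m=B$ it gives $\|A^B\|_1\le n\rho^B\le1/2$. Hence $I-A^B$ is invertible, and so is its factor $I-A$. Moreover,
\[
(I-A)^{-1}f_R=(I-A^B)^{-1}h,\qquad h=\sum_{m=1}^BA^{m-1}f_R .
\]
By \eqref{eq:powers}, $\|h\|_1\le2n\rho$ and $|\one^\tr h-\one^\tr f_R|\le2\rho^2$. Also
\[
\|(I-A^B)^{-1}h-h\|_1\le4n^2\rho^{B+1}\le\rho^2,
\]
because $2^B\ge8n^2$. Now \eqref{eq:resolvent} gives
\[
\Big|\frac{u_w(i)}{u(i)}-1-\sum_sw_s\phi_{i,R}(x_s,y_s)\Big|\le3\rho^2\le C_0\frac{\Lambda B}M.
\]
For equal weights this is the desired expansion. For the complex weights, the average of each $w_s$ over the cyclic shifts is $1/M$. Averaging and taking real parts proves \eqref{eq:main}.

By Bernstein's inequality, the sample mean of $\phi_{i,j}$ exceeds $2\sqrt{VB/M}+2HB/M$ in absolute value with probability at most $2e^{-2B}$. A union bound over $i,j$, together with \eqref{eq:convex}, gives \eqref{eq:bern} and its analogue for LSTD. For the Kolmogorov distance, apply the Berry--Esseen theorem to the sample mean of $\phi_{i,R}$, using $\E|\phi_{i,R}|^3\le H\sigma_i^2/u^2(i)$. The remainder in the expansion adds at most $C_0u(i)\Lambda B/(\sigma_i\sqrt M)+e^{-B}$.
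\end{proof}

\medskip\noindent\textbf{Changing the chain.}
The last two proofs compare $P$ with another chain $P'$ that escapes from $D$ almost surely. Primes denote the quantities of $P'$. Fix $i$, let $\Gamma=\operatorname{diag}(G(i,j))_{j\in[n]}$, and define
\[
J(k,j)=\one\{k\in D\}\,\frac{G(i,k)}{G(i,j)}\sum_\ell\big(P'(k,\ell)-P(k,\ell)\big)\big(G(\ell,j)-G(k,j)\big).
\]
The matrix $G^{-1}-(G')^{-1}$ is $P'-P$ with the rows outside $D$ set to zero. Therefore
\begin{equation}\label{eq:change}
G'\Gamma^{-1}=G\Gamma^{-1}(I-J)^{-1},\qquad\text{and in particular}\qquad
\frac{G'(i,j)}{G(i,j)}=\one^\tr(I-J)^{-1}e_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\kappa=\min\{1,\sqrt{V/M}+H/M\}$. We construct $P'$ with two properties. First, the laws of the data under $P$ and $P'$ are within $1/2$ in total variation. Second, for some $i,j$, the larger of $G(i,j)$ and $G'(i,j)$ is at least $1+\kappa/17$ times the smaller. No number is within relative error $\kappa/40$ of both. So with $R=e_j$ the two failure probabilities sum to at least $1/2$, which proves the theorem.

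\emph{Case 1: $\sqrt{V/M}>H/M$.} Choose $\phi=\phi_{i,j}$ with $\E[\phi^2]=V$. For $k\in D$ set
\[
P'(k,\ell)=P(k,\ell)\big(1+\theta\phi(k,\ell)\big),\qquad\theta=\tfrac14\min\{(VM)^{-1/2},V^{-1}\}.
\]
We have $\E[\phi\mid x]=0$ and $|\theta\phi|\le\theta H\le1/4$, so $P'$ is a transition matrix with the same support as $P$. By the chain rule, the relative entropy of the law of the data under $P$ with respect to its law under $P'$ is
\[
-M\,\E\log(1+\theta\phi)\le M\theta^2V\le1/16.
\]
Pinsker's inequality gives the first property. For the second, note that $J(k,j')=\theta\,\E[\one\{x=k\}\,\phi\,\phi_{i,j'}]$. Hence $\one^\tr Je_j=\theta V$, and $\|J\|_1\le\theta V\le1/4$ by the Cauchy--Schwarz inequality. By \eqref{eq:change},
\[
\frac{G'(i,j)}{G(i,j)}\ge1+\theta V-\sum_{m\ge2}(\theta V)^m\ge1+\frac23\theta V\ge1+\frac\kappa{12}.
\]

\emph{Case 2: $\sqrt{V/M}\le H/M$.} Let $(k,\ell)$ attain the maximum defining $H$. Write $Q=Q(k,\ell)$ and $\theta=\frac12\min\{1,1/(M\mu(k))\}$, so that $\theta/Q\ge\kappa/4$. We change only row $k$. With probability $1-\theta$ the new chain follows $P(k,\cdot)$. With probability $\theta$ it moves to $\ell$ if $Q\le1/2$, and stays at $k$ if $Q>1/2$. The two data sets can be coupled to agree except with probability $\theta M\mu(k)\le1/2$.

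If $Q\le1/2$, then $Q'=(1-\theta)Q+\theta$. Otherwise $Q'=(1-\theta)Q$. In both cases $Q$ and $Q'$ differ by a factor of at least $1+\theta/(2Q)\ge1+\kappa/8$. Now $G(k,\ell)/G(k,k)$ is the expected number of visits to $\ell$ during one excursion from $k$. It equals $Q$ times the expected number of visits to $\ell$, starting from $\ell$, up to the time of escaping or reaching $k$. This last number does not depend on row $k$. So one of $G(k,\ell)$ and $G(k,k)$ changes by a factor of at least $\sqrt{1+\kappa/8}\ge1+\kappa/17$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
We take $C_1$ large, so that in particular $n\le\bar H\le M$. At most $1/c$ transitions out of a state have probability at least $c$. So at most $c^{-m}$ states $\ell$ have $\dist(k,\ell)=m$. Following a shortest path gives $Q(k,\ell)\ge c^{\dist(k,\ell)}$, as observed in \cite{CW}. Call a transition \emph{long} if $\dist(k,\ell)>r=C_2\sqrt{\log M}$. For $C_2$ large enough, depending only on $c,\beta,C$, we have $r\ge1$ and
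\begin{equation}\label{eq:long}
\sum_{\ell:\,\dist(k,\ell)>r}\frac{P(k,\ell)}{Q(k,\ell)}\le C\sum_{m>r}c^{-2m}e^{-\beta m^2}\le M^{-3}\qquad\text{for all }k\in D.
\end{equation}
Let $P'$ stay in place whenever $P$ would make a long transition. The two data sets can be coupled to agree except with probability $M^{-2}$. All transitions of probability at least $c$ are kept, so $H'\le nc^{-r}/\alpha\le\bar H$.

Lemma \ref{lem:CW} and \eqref{eq:long} give $\|J\|_1\le nM^{-3}\le M^{-2}$ for every $i$. By \eqref{eq:change}, each $G'(i,j)$ is within relative error $2M^{-2}$ of $G(i,j)$. The same then holds for $u'(i)$ and $u(i)$.

It remains to bound $V'$. For a transition $(x,y)$ that is not long, the vector $z=(z(j))_{j\in[n]}$ has entries at most $\bar H\le M$ in absolute value, by Lemma \ref{lem:CW}. By \eqref{eq:change},
\[
z'(j)=\frac{G'(i,x)}{G(i,x)}\,\frac{G(i,j)}{G'(i,j)}\;z^\tr(I-J)^{-1}e_j,
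\qquad\text{so}\qquad|z'(j)|\le2|z(j)|+1.
\]
When $y=x$ we have $z'=0$. Applying \eqref{eq:zphi} to both chains gives $V'\le8(V+n/\alpha)+2$. The theorem follows from Corollary \ref{cor:main} applied to $P'$.
\end{proof}

\end{document}
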